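# Nonlinear instability of the KdV–KdV system with time-varying boundary delay at the lengths 2πn, and unbounded amplification of small data at 2π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KdV–KdV Boussinesq system on $(0,L)$ under a Neumann feedback with a time-varying delay. We assume the known conditions on the gains and the delay that make the energy of the linearized system nonincreasing. Small solutions are known to decay exponentially when $L<\sqrt3\pi$. We prove that, for $L=2\pi$, there are arbitrarily small initial data whose solutions exceed any prescribed energy, while the measured trace and the control stay arbitrarily small in $L^2$. This holds for all such gains and delays, and also without delay. For every length $L=2\pi n$, the rest state is Lyapunov unstable. The growing solutions drift along a line of stationary states according to a planar differential equation, which blows up in finite time when $L=2\pi$. The proof combines a count of zeros of eigenfunctions with a passivity property of the linearizations along this line.

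## 1. Introduction

Capistrano–Filho, Chentouf, Gonzalez Martinez and Muñoz [1] recently proved that a boundary feedback with time-varying delay stabilizes small solutions of the KdV–KdV system [3] when $L<\sqrt3\pi$, extending their linear result [2]. They identify a cubic term of indefinite sign in the energy balance as the obstacle to an a priori bound. They also observe that small stationary states prevent attractivity when $L=2\pi n$. This leaves undecided whether the energy can be bounded in terms of its initial value, and even whether small solutions always remain small. We show that both properties fail.

Without delay, local exponential stability was proved in [4] for $L$ outside Rosier's critical set [5],
$$\mathcal N=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3}\ :\ k,l\ge1\text{ integers}\Big\},$$
which contains every $2\pi n$. To our knowledge, Lyapunov stability under this feedback had not been decided at any critical length. For the scalar KdV equation it is automatic, since the nonlinearity drops out of the energy balance. There, the nonlinearity even produces asymptotic stability at $2\pi$ and at other critical lengths [6, 7, 8]; see [9] for nearby lengths. For the KdV–KdV system at $L=2\pi$, it has the opposite effect.

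### 1.1. Setting

For $t>0$ and $x\in(0,L)$, consider
$$
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\\
\omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\eta_x(t,0)=\omega(t,0)=\omega(t,L)=0,\\
\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L).
\end{cases}\tag{1.1}
$$
The hypotheses are those of [1]:
$$\tau\in W^{2,\infty}_{\rm loc}([0,\infty)),\qquad 0<\tau_*\le\tau\le M,\qquad \dot\tau\le d,\qquad 0\le d<1,\tag{1.2}$$
$$(2\alpha-|\beta|)(1-d)>|\beta|.\tag{1.3}$$
We denote the measured trace, the control and the history by
$$y(t)=\eta_x(t,L),\qquad g(t)=\omega_x(t,L),\qquad z(t,\rho)=y(t-\tau(t)\rho),\quad 0<\rho<1 .$$
Let $U=(\eta,\omega)$ and $X=[L^2(0,L)]^2$, and let $\|\cdot\|$ be the $L^2$ norm. The state $(\eta,\omega,z)$ lies in $H=X\times L^2(0,1)$ and has energy
$$E(t)=\frac12\|U(t)\|^2+\frac{|\beta|}2\tau(t)\int_0^1z^2\,d\rho .$$
We allow $\beta=0$, in which case $\alpha>0$ and $z$ is omitted.

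When $L=2\pi n$, with $n\ge1$ an integer, we set
$$\phi(x)=1-\cos x,\qquad \mathcal Df=f'''+f',\qquad \mathcal D_af=\mathcal Df-a(\phi f)'.$$
The states $(-a\phi,0,0)$ are stationary, with energy $3La^2/4$. To describe the motion near them, let the function $W_a$ and the number $\mu(a)$ solve
$$\mathcal D_aW_a=\mu(a)\phi,\qquad W_a(0)=W_a(L)=W_a'(L)=0,\qquad \int_0^LW_a\phi\,dx=1,\tag{1.4}$$
and put $\nu(a)=\frac12\int_0^LW_a^2\sin x\,dx$. The *reduced equation* is
$$A'=\mu(A)B,\qquad B'=\nu(A)B^2 .\tag{1.5}$$

### 1.2. Main results

**Theorem 1.1 (Large solutions from small data).** *Assume (1.2) and (1.3).*

(a) *Let $L=2\pi$. For all $\delta,R>0$ there exist $T>0$ and a nonempty open set $\mathcal O\subset H$ such that every solution of (1.1) starting in $\mathcal O$ exists on $[0,T]$ and satisfies*
$$E(0)<\delta,\qquad \int_0^T(g^2+y^2)\,dt<\delta,\qquad E(T)>R .\tag{1.6}$$

(b) *Let $L=2\pi n$. There is $R_n>0$, depending only on $n$, such that the same conclusion holds with $R=R_n$ for every $\delta>0$. In particular, the rest state is Lyapunov unstable.*

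*In both cases $\mathcal O$ contains a state of the form $(-a_0\phi,\varepsilon\phi,0)$.*

Thus, at $L=2\pi$, there is no estimate $E(t)\le\Gamma(E(0))$ with $\Gamma$ bounded near $0$. The second inequality in (1.6) shows that the growth is almost invisible to the sensor. The next theorem describes how it takes place.

**Theorem 1.2 (Drift along the stationary states).** *Assume (1.2), (1.3) and $L=2\pi n$. There is $a_n\in(0,\infty]$, depending only on $n$, with $a_1=\infty$, for which the following hold.*

(a) *For $0<a<a_n$, problem (1.4) has a unique solution, and $\mu(a)>0$. If $(A,B)$ solves (1.5) with $0<A(0)<a_n$ and $B(0)>0$, then $A$ increases and attains every value in $(A(0),a_n)$. If moreover $n=1$, then $A$ tends to $+\infty$ in finite time.*

(b) *Let $V=(V_1,V_2,V_3)\in H$. Let $(A,B)$ solve (1.5) on $[0,s_1]$, with $0<A<a_n$ and $B(0)=\int_0^LV_2\phi\,dx$. There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the solution of (1.1) with initial state $(-A(0)\phi,0,0)+\varepsilon V$ exists on $[0,s_1/\varepsilon]$ and satisfies*
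$$\sup_{0\le t\le s_1/\varepsilon}\big\|\big(\eta(t)+A(\varepsilon t)\phi,\ \omega(t),\ z(t)\big)\big\|_H+\|(g,y)\|_{L^2(0,s_1/\varepsilon)}\le C\varepsilon .\tag{1.7}$$
*The constants $C,\varepsilon_0$ depend on the delay only through $\tau_*,M,d$.*

Each given amplification persists on an interval of lengths.

**Corollary 1.3.** *Assume (1.2) and (1.3), and let $\delta,R>0$. For every $L$ sufficiently close to $2\pi$, system (1.1) has a solution with $E(0)<\delta$ and $E(T)>R$ for some $T>0$.*

The main difficulty is to keep the solution near $(-a\phi,0)$ when $a$ is large. The energy balance of the linearization then contains a large indefinite term, which the multipliers of [1] do not absorb. We first locate the spectrum for the single feedback $g=-y$. For $n=1$ we do this by counting zeros, in the manner of the classical theory of disconjugate equations [12, 13]. Time reversibility then shows that the linearization is passive, so every feedback satisfying (1.2)–(1.3) damps its transversal part. The link between passivity and the variables $y\pm g$ is classical; see [14]. Instability by drift along a family of stationary or travelling waves occurs in conservative problems in [10, 11].

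Section 2 collects what we need from [1]. Section 3 contains the spectral analysis, and Section 4 the resulting decay estimate. Section 5 studies the reduced equation. The main results are proved in Section 6, and Section 7 contains concluding remarks.

## 2. Well-posedness and the dissipation of the feedback

Let $\mathcal X_T=C([0,T];X)\cap L^2(0,T;H_0^1(0,L)^2)$, with norm $\sup_t\|U\|+\|U_x\|_{L^2(0,T;X)}$. We use the same notation for scalar functions. The following facts hold for every $L>0$ and from every initial time. For $\beta=0$, see [1, Remark 1.4] and [4].

**(F1)** [1, Proposition 3.1 and Remark 3.3]. Replace the nonlinear terms of (1.1) by a source $f\in L^1(0,T;X)$. The mild solution has $U\in\mathcal X_T$, $z\in C([0,T];L^2)$, and $y,\,y(\cdot-\tau(\cdot))\in L^2(0,T)$. In these norms it is a limit of classical solutions, and it is bounded by $C_T$ times the norms of the initial state and of $f$. The constant depends on the delay only through $\tau_*,M,d$.

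**(F2)** [1, Lemma 4.1]. $\|(uv)_x\|_{L^1(0,T;L^2)}\le2T^{1/4}\|u\|_{\mathcal X_T}\|v\|_{\mathcal X_T}$.

**(F3)** [1, Theorem 4.2]. Each state in $H$ generates a unique maximal solution of (1.1). If its existence time $T_{\max}$ is finite, its energy is unbounded.

For $\theta>0$, let
$$Q(t)=\frac{|\beta|}2\tau(t)\int_0^1\big(1+\theta(1-\rho)\big)z^2\,d\rho .$$
This is the delay part of the Lyapunov functional of [1]. With $y_\tau(t)=y(t-\tau(t))$, identities (3.4) and (3.6) of [1] give
$$Q'+gy\le\Big(\frac{|\beta|}2-\alpha\Big)y^2+\beta yy_\tau-\frac{|\beta|(1-d)}2y_\tau^2+\frac{\theta|\beta|}2\Big(y^2-(1-d)\int_0^1z^2d\rho\Big).$$
If $\beta\ne0$, the first three terms form a negative definite quadratic form by (1.3). Fixing $\theta$ small, we obtain $\gamma=\gamma(\alpha,\beta,M,d)>0$ such that
$$Q(t)-Q(s)+\int_s^tgy\,dr\le-\gamma\int_s^t(g^2+y^2+Q)\,dr,\qquad s\le t.\tag{2.1}$$
For $\beta=0$, this holds with $Q=0$.

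It is convenient to separate the equations from the feedback. We say that $U\in\mathcal X_T$ solves
$$\eta_t+\mathcal D\omega=f_1,\qquad \omega_t+\mathcal D\eta=f_2\tag{2.2}$$
*with traces* $g,y\in L^2(0,T)$ if
$$\frac d{dt}\int_0^L(\eta\chi+\omega\psi)=\int_0^L(\omega\mathcal D\chi+\eta\mathcal D\psi+f_1\chi+f_2\psi)+g\chi'(L)+y\psi'(L)\tag{2.3}$$
for all $\chi,\psi\in H^3\cap H^1_0$ with $\chi'(0)=0$. Integration by parts and approximation show that the solutions in (F1) and (F3) satisfy (2.3).

Let $\mathcal AU=-(\mathcal D\omega,\mathcal D\eta)$, with domain
$$D(\mathcal A)=\{U\in[H^3\cap H_0^1]^2:\ \eta'(0)=0,\ \omega'(L)=-\eta'(L)\}.$$
Then $\operatorname{Re}\langle\mathcal AU,U\rangle=-|\eta'(L)|^2$. The adjoint is also dissipative, and its domain consists of the test pairs above with $\chi'(L)=\psi'(L)$. Hence $\mathcal A$ generates a contraction semigroup. Its resolvent is compact.

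**Lemma 2.1.** *Given $U(0)\in X$, $w\in L^2(0,T)$ and $f\in L^1(0,T;X)$, system (2.2) has a unique solution whose traces satisfy $g+y=w$. Moreover,*
$$\|U\|_{\mathcal X_T}+\|(g,y)\|_{L^2}\le C_T\big(\|U(0)\|+\|w\|_{L^2}+\|f\|_{L^1(0,T;X)}\big).\tag{2.4}$$

*Proof.* For existence and (2.4), apply (F1) with $\alpha=1$, $\beta=\frac12$, $\tau\equiv T$ and history $y(t)=2w(t+T)$ on $(-T,0)$. The difference of two solutions is a weak solution of $U'=\mathcal AU$ with zero data, so it vanishes [15]. Its traces then vanish by (2.3). ∎

**Lemma 2.2.** *Consider a solution of (1.1) with $\|U\|_{\mathcal X_T}\le K_0$. Add $\kappa(\omega_x,\eta_x)$ to the two equations, and perturb the initial state by an element of $H$ of norm $\kappa'$. If $|\kappa|+\kappa'$ is small, the new problem has a solution on $[0,T]$. The states differ in $C([0,T];H)$, and the traces in $L^2(0,T)$, by at most $C(|\kappa|+\kappa')$. The threshold and $C$ depend only on $K_0,T,L,\alpha,\beta,\tau_*,M,d$.*

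*Proof.* The difference solves the linear problem with a source that depends on it. Consider an interval of length $t_0\le1$, and let $|\kappa|\le1$. The source has norm at most $|\kappa|K_0$ when the difference is zero. By (F2), its Lipschitz constant on the unit ball is at most $C(1+K_0)t_0^{1/4}$. By (F1), the contraction principle applies for a fixed small $t_0$, and finitely many steps cover $[0,T]$. ∎

## 3. The spectrum along the stationary states

In Sections 3–5, $L=2\pi n$. Let $\Pi$ be the orthogonal projection of $L^2(0,L)$ onto $\phi^\perp$, and let $X_\perp=\phi^\perp\times\phi^\perp$. Note that $\mathcal Df\perp\phi$ for all $f\in H^3\cap H^1_0$. The transversal part of the linearization at $(-a\phi,0)$ is
$$\eta_t+\mathcal D\omega=a\Pi(\phi\omega)_x+f_1,\qquad \omega_t+\mathcal D\eta=f_2,\tag{3.1}$$
with $U(0)\in X_\perp$ and $f\in L^1(0,T;X_\perp)$. By (2.3), its solutions stay in $X_\perp$.

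We have $\|(\phi\omega)_x\|_{L^1(0,T;L^2)}\le CT^{1/2}\|U\|_{\mathcal X_T}$. Iterating over short intervals therefore extends Lemma 2.1 to (3.1), with constants locally uniform in $a$. Let $S_a(t)$ be the semigroup on $X_\perp$ obtained for $w=0$, $f=0$. Applying (2.4) to differences shows that $S_a(1)$ is norm continuous in $a$.

The operator $S_a(1)$ is also compact. Indeed, by the Aubin–Lions lemma, solutions with bounded data have a subsequence converging in $L^2(0,1;X)$. A further subsequence converges at some time $t<1$, and hence at time $1$.

We now complexify. Call $\lambda$ an *eigenvalue at $a$* if
$$\lambda\eta+\Pi\mathcal D_a\omega=0,\qquad \lambda\omega+\mathcal D\eta=0\tag{3.2}$$
has a nonzero solution in $D(\mathcal A)\cap X_\perp$. By compactness and the spectral mapping theorem for the point spectrum, the nonzero spectrum of $S_a(1)$ consists of the corresponding numbers $e^\lambda$.

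**Definition 3.1.** The amplitude $a$ is *stable* if every eigenvalue at $a$ has negative real part. Equivalently, the spectral radius of $S_a(1)$ is less than $1$.

Let $\mathcal V_\lambda$ be the space of solutions of
$$\lambda\eta+\mathcal D_a\omega=0,\qquad \lambda\omega+\mathcal D\eta=0,\qquad \eta,\omega\in H^3\cap H^1_0,\qquad \eta'(0)=0 .\tag{3.3}$$
For $\lambda\ne0$, the map $(\eta,\omega)\mapsto(\Pi\eta,\omega)$ is a bijection from $\mathcal V_\lambda$ onto the solutions of (3.2) in $X_\perp$ with these five boundary conditions. It preserves $\eta'(L)$ and $\omega'(L)$. Thus $\lambda\neq0$ is an eigenvalue at $a$ exactly when $\eta'(L)+\omega'(L)=0$ for a nonzero element of $\mathcal V_\lambda$.

For real $\sigma$, the antilinear involution $K(\eta,\omega)=(\bar\eta,-\bar\omega)$, which expresses time reversal, preserves $\mathcal V_{i\sigma}$. Consequently,
$$\text{if }\dim\mathcal V_{i\sigma}=1,\text{ it is spanned by a pair with }\eta\text{ real and }\omega\text{ purely imaginary.}\tag{3.4}$$

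Finally, let $U\in D(\mathcal A)\cap X_\perp$ solve (3.2) with $\lambda=0$. From $\mathcal D\eta=0$ and $\eta(0)=\eta'(0)=0$ we get $\eta\in\mathbb C\phi$, so $\eta=0$. Hence $0$ is an eigenvalue at $a$ exactly when, for some constant $c$, the problem
$$\mathcal D_a\omega=c\phi,\qquad \omega(0)=\omega(L)=\omega'(L)=0,\qquad \omega\perp\phi\tag{3.5}$$
has a nonzero solution, which can be taken real. For $a=0$ we get $c=0$ and then $\omega\in\mathbb C\phi$. So $0$ is not an eigenvalue at $a=0$.

### 3.1. All amplitudes when $L=2\pi$

For a nonzero real analytic function $f$, let $\mathcal Z(f)$ be the number of its zeros in $(0,2\pi)$, counted with multiplicity. Put $h=1-a\phi$ and $\mathcal D_a^\dagger f=f'''+hf'$, so that $-\mathcal D_a^\dagger$ is the formal adjoint of $\mathcal D_a$.

We use Pólya's factorization theorem [12], in the form given in [13, Chapter 3]. Let $\mathcal L$ be a monic third order operator on a compact interval, and suppose that no nonzero solution of $\mathcal Lf=0$ has three zeros there, counted with multiplicity. Then
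$$\mathcal Lf=r_3\big(r_2\big(r_1(r_0f)'\big)'\big)'\tag{3.6}$$
with positive functions $r_j$. These are quotients of products of Wronskians of solutions, so they are analytic in our case.

**Lemma 3.2.** *Let $L=2\pi$, $a\ge0$ and $\mathcal L\in\{\mathcal D_a,\mathcal D_a^\dagger\}$. Let $f\not\equiv0$ be real analytic on $[0,2\pi]$ and vanish at both endpoints. Suppose that $f'$ vanishes at $k\in\{1,2\}$ endpoints. If $\mathcal Lf\not\equiv0$, then*
$$\mathcal Z(\mathcal Lf)\ge\mathcal Z(f)+k-1 .\tag{3.7}$$
*If $a>0$, then $\mathcal Lf\not\equiv0$.*

*Proof.* *Step 1. Factorization for $a>0$.* Suppose that a nonzero real solution $F$ of $\mathcal D_a^\dagger F=0$ has three zeros in $[0,2\pi]$. Then $v=F'$ is a nonzero solution of $v''+hv=0$ with at least two zeros, all simple. Since $h<1$ on $(0,2\pi)$, Sturm's theorem shows that they are more than $\pi$ apart. So there are exactly two, $x_1<\pi<x_2$, and we may assume $v>0$ between them.

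The function $F$ decreases on $[0,x_1]$ and on $[x_2,2\pi]$. By Rolle's theorem it has a zero in each of these intervals. Hence
$$\int_0^{2\pi}v\,dx=F(2\pi)-F(0)\le0 .\tag{3.8}$$

For $0<t\le x_1$, the functions $v_\pm(t)=\pm v(x_1\pm t)$ are positive, and they have the same Cauchy data at $t=0$. Moreover,
$$(v_+'v_--v_+v_-')'=\big(h(x_1-t)-h(x_1+t)\big)v_+v_-=2a\sin x_1\sin t\;v_+v_-\ge0 .$$
Thus $v_+/v_-$ is nondecreasing from the value $1$, and $\int_0^{2x_1}v\ge0$. The symmetry $x\mapsto2\pi-x$ gives $\int_{2x_2-2\pi}^{2\pi}v\ge0$. Since $v>0$ on the nonempty interval $(2x_1,2x_2-2\pi)$, this contradicts (3.8).

Therefore $\mathcal D_a^\dagger$ has a factorization (3.6). Taking adjoints, so does $\mathcal D_a$.

*Step 2. Counting for $a>0$.* If a nonconstant function $F$ vanishes at $j$ endpoints, Rolle's theorem gives $\mathcal Z(F')\ge\mathcal Z(F)+j-1$. Apply this to
$$F_0=r_0f,\qquad F_1=r_1F_0',\qquad F_2=r_2F_1',$$
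which vanish at no fewer than $2$, $k$ and $0$ endpoints, respectively. This proves (3.7).

Suppose that $\mathcal Lf\equiv0$. Then $F_2$ is constant. Since $F_1$ vanishes at an endpoint and at an interior point, we get successively $F_2\equiv0$, $F_1\equiv0$ and $f\equiv0$, a contradiction.

*Step 3. Counting for $a=0$.* Use instead
$$F_0=f/\phi,\qquad F_1=\phi F_0'=f'-f\cot(x/2),\qquad F_2=\phi F_1'=\phi f''-\phi'f'+f .$$
Then $F_2'=\phi\,\mathcal Df$. The function $F_1$ tends to zero at $k$ endpoints, and $F_2$ vanishes at both. The same count gives (3.7). ∎

**Proposition 3.3.** *If $L=2\pi$, every $a\ge0$ is stable.*

*Proof.* *Step 1. Zero is not an eigenvalue.* We may assume $a>0$. By Lemma 3.2, a nonzero real solution of (3.5) has $c\ne0$ and $\mathcal Z(\omega)\le\mathcal Z(\phi)=0$. This contradicts $\omega\perp\phi$.

*Step 2. There are no other imaginary eigenvalues.* Let $\lambda=i\sigma$ with $\sigma\in\mathbb R\setminus\{0\}$, and write $\omega=i\zeta$. Then $\mathcal V_{i\sigma}$ is identified with the kernel of the real operator
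$$(\eta,\zeta)\mapsto(\sigma\eta+\mathcal D_a\zeta,\ \mathcal D\eta-\sigma\zeta).$$
Without boundary conditions, this operator maps $[H^3]^2$ onto $X$ with a kernel of dimension six. With the five conditions of (3.3), it has index one. A real pair $(\chi,\psi)$ orthogonal to its range satisfies
$$\mathcal D_a^\dagger\chi=-\sigma\psi,\qquad\mathcal D\psi=\sigma\chi,$$
with $\chi=\chi'=\psi=0$ at both endpoints and $\psi'(L)=0$. If the pair is nonzero, both components are nonzero, and (3.7) gives
$$\mathcal Z(\psi)\ge\mathcal Z(\chi)+1,\qquad\mathcal Z(\chi)\ge\mathcal Z(\psi).$$
This is impossible, so $\dim\mathcal V_{i\sigma}=1$.

By (3.4), an eigenfunction could be taken with $\eta,\zeta$ real, and both are nonzero. The condition $\eta'(L)+i\zeta'(L)=0$ then forces $\eta'(L)=\zeta'(L)=0$. Now (3.7) gives $\mathcal Z(\zeta)\ge\mathcal Z(\eta)+1$ and $\mathcal Z(\eta)\ge\mathcal Z(\zeta)$, again a contradiction.

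*Step 3. Continuation.* The spectral radius of a norm continuous family of compact operators is continuous. For $S_a(1)$ it is at most $1$ at $a=0$. By Steps 1 and 2, it never equals $1$ for $a\ge0$. Hence it is less than $1$ for all $a\ge0$. ∎

### 3.2. Small amplitudes when $L=2\pi n$

For some $n$, such as $n=7$, the operator $\mathcal A$ has nonzero imaginary eigenvalues. We show that a small amplitude moves all of them to the left.

**Proposition 3.4.** *For every $n\ge1$, all sufficiently small $a>0$ are stable.*

*Proof.* Let $\mathcal BU=((\phi\omega)',0)$. The nonzero eigenvalues at $a$ are those of $\mathcal A+a\mathcal B$ on $X$.

*Step 1. Reduction.* Suppose that $a^{(k)}\downarrow0$ and that $\lambda_k$ is an eigenvalue at $a^{(k)}$ with $\operatorname{Re}\lambda_k\ge0$. Let $U_k\in X_\perp$ be a unit eigenfunction. By (2.4), applied to $e^{\lambda_kt}U_k$, the sequence $U_k$ is bounded in $H^1$. Along a subsequence it converges in $X$ to some $U\ne0$.

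Testing against $D(\mathcal A^*)$ shows that $\lambda_k\to\lambda$ with $\mathcal AU=\lambda U$. By dissipativity, $\lambda=ip$ with $p$ real. Also $p\ne0$, since $0$ is not an eigenvalue at $a=0$. It therefore suffices to prove that the eigenvalues of $\mathcal A+a\mathcal B$ near such a point $ip$ have negative real part for small $a>0$.

*Step 2. The unperturbed eigenspace.* Let $\mathcal E=\ker(ip-\mathcal A)$ and $U\in\mathcal E$. Dissipativity gives $\eta'(L)=\omega'(L)=0$. Both $\eta+\omega$ and $\bar\eta-\bar\omega$ solve $\mathcal Du=-ipu$. Multiplying by $\bar u$ and taking real parts gives $|u'(0)|=|u'(L)|=0$. Thus there is a nonzero solution $u_0$ with $u_0=u_0'=0$ at both endpoints, and it is unique up to a factor.

Following [5], extend $u_0$ by zero and take its Fourier transform. This shows that $\xi^3-\xi-p$ divides the nonzero entire function $u_0''(0)-u_0''(L)e^{-iL\xi}$. Hence the roots $\xi_1,\xi_2,\xi_3$ are distinct, and $\xi_1-\xi_2=k/n$, $\xi_2-\xi_3=l/n$ for some integers $k,l$. From $\sum\xi_j=0$ and $\sum\xi_j^2=2$ we obtain
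$$\xi_2=\frac{l-k}{3n},\qquad k^2+kl+l^2=3n^2 .$$
So $3$ divides $l-k$, and every $\xi_j$ lies in $\frac1n\mathbb Z$.

Let $\mathcal TU=ipU+(\mathcal D\omega,\mathcal D\eta)$, without boundary conditions. Its kernel $\mathcal F$ is spanned by the six $L$-periodic functions $(1,\pm1)e^{\pm i\xi_jx}$, and
$$\mathcal E=\{U\in\mathcal F:\ U(0)=U'(0)=0\}=\operatorname{span}\{(1,1)u_0,\ (1,-1)\bar u_0\}.$$
Define $J(\eta,\omega)(x)=(\eta,-\omega)(L-x)$. Then $\mathcal T$ commutes with $J$ and anticommutes with $K$. Choose unit vectors $e_\pm\in\mathcal E$ such that $e_+''(0)$ and $e_-''(0)$ are positive multiples of $(1,0)$ and $(0,i)$, respectively. Uniqueness for the Cauchy problem gives $Je_\pm=\pm e_\pm$ and $Ke_\pm=e_\pm$. In particular, $e_+\perp e_-$.

*Step 3. First order perturbation.* Write $\mathcal B=\mathcal B_1+\mathcal B_2$, where
$$\mathcal B_1U=\tfrac12(\omega',\eta'),\qquad \mathcal B_2U=\tfrac12(\omega',-\eta')-((\omega\cos x)',0).$$
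Both operators commute with $J$ and anticommute with $K$. The first is formally skew-adjoint and preserves $\mathcal F$.

We claim that $\mathcal B_2\mathcal F\perp\mathcal F$, and hence $\mathcal B_2^*\mathcal F\perp\mathcal F$ for the formal adjoint. It suffices to check that $\xi_j+\xi_k\notin\{0,\pm1\}$ and $\xi_j-\xi_k\ne\pm1$ for all $j,k$. Since $p\ne0$, no root is $0$ or $\pm1$. This handles $\xi_j+\xi_k$ for $j\ne k$, which is minus the third root. If $2\xi_j=\pm1$, the other two roots are irrational, which is excluded. If $\xi_j-\xi_k=\pm1$, the relation $\xi_j^2+\xi_j\xi_k+\xi_k^2=1$ gives $\xi_j\xi_k=0$, which is also excluded.

Since $\mathcal A$ generates contractions, $ip$ is semisimple and its eigenprojection is the orthogonal projection $P$ onto $\mathcal E$. In the basis $(1,1)u_0$, $(1,-1)\bar u_0$ we find
$$P\mathcal BP=P\mathcal B_1P=i\vartheta P,\qquad i\vartheta=\frac{1}{2\|u_0\|^2}\int_0^L u_0'\bar u_0\,dx\in i\mathbb R .$$
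Let $\mathcal R$ equal $(ip-\mathcal A)^{-1}$ on $\mathcal E^\perp$ and $0$ on $\mathcal E$. The operator $\mathcal B$ is $\mathcal A$-bounded, and the first order term is scalar. By the reduction process for semisimple eigenvalues [16, II.2.3 and VII.1–2], the eigenvalues near $ip$ are
$$ip+ia\vartheta+a^2m+o(a^2),$$
where $m$ is an eigenvalue of $\mathcal M=P\mathcal B\mathcal R\mathcal B|_{\mathcal E}$. We must show that $\operatorname{Re}m<0$.

*Step 4. The nonresonant part of $\mathcal M$.* Put $\mathcal M_1=P\mathcal B_1\mathcal R\mathcal B_1|_{\mathcal E}$ and $\mathcal M_2=\mathcal M-\mathcal M_1$.

If $G\perp\mathcal F$ is an $L$-periodic trigonometric polynomial, the equation $\mathcal TY=G$ has a periodic solution. Adding an element of $\mathcal F$, we get a unique one with $Y(0)=Y'(0)=0$ and $Y\perp\mathcal E$. It belongs to $D(\mathcal A)\cap D(\mathcal A^*)$, so $\mathcal RG=Y=-\mathcal R^*G$. On such functions $G$, therefore, $\mathcal R$ and $\mathcal R^*$ commute with $J$ and anticommute with $K$. Now, for $j,k\in\{+,-\}$,
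$$\langle\mathcal M_2e_j,e_k\rangle=\langle\mathcal B\mathcal R\mathcal B_2e_j,e_k\rangle+\langle\mathcal B_1e_j,\mathcal R^*\mathcal B_2^*e_k\rangle .$$
The symmetry $J$ makes this zero for $j\ne k$, and $K$ makes it purely imaginary for $j=k$.

*Step 5. The resonant part of $\mathcal M$.* Let $\Psi_\pm=\mathcal B_1e_\pm-i\vartheta e_\pm\in\mathcal F\cap\mathcal E^\perp$. These functions vanish at the endpoints and satisfy $J\Psi_\pm=\pm\Psi_\pm$. At both endpoints, $\Psi_+'=(0,c_+)$ and $\Psi_-'=(c_-,0)$, with $c_\pm\ne0$.

Put $Y_\pm=(\eta_\pm,\omega_\pm)=\mathcal R\Psi_\pm$, so that $\langle\mathcal M_1e_j,e_k\rangle=-\langle Y_j,\Psi_k\rangle$. For $U,\tilde U\in[H^3\cap H_0^1]^2$, Green's formula reads
$$\langle\mathcal TU,\tilde U\rangle+\langle U,\mathcal T\tilde U\rangle=-\Big[\omega'\,\overline{\tilde\eta'}+\eta'\,\overline{\tilde\omega'}\Big]_0^L .$$
We apply it three times.

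- With $U=Y_\pm$ and $\tilde U=\Psi_+$, it gives $\langle\Psi_\pm,\Psi_+\rangle=-\bar c_+\eta_\pm'(L)$. Hence $\eta_+'(L)\ne0$, while $\eta_-'(L)=\omega_-'(L)=0$.
- With $U=Y_-$ and $\tilde U=\Psi_-$, it gives $\|\Psi_-\|^2=\bar c_-\omega_-'(0)$. Hence $\omega_-'(0)\ne0$.
- With $U=Y_-$ and $\tilde U=\frac12(Y_++JY_+)$, we have $\mathcal T\tilde U=\Psi_+$ and $\tilde U\perp\Psi_-$. Hence $\langle Y_-,\Psi_+\rangle=-\frac12\omega_-'(0)\overline{\eta_+'(L)}\ne0$.

Let $e=b_+e_++b_-e_-$ and $Y=b_+Y_++b_-Y_-$. By Step 4,
$$\operatorname{Re}\langle\mathcal Me,e\rangle=-\operatorname{Re}\langle Y,\mathcal TY\rangle=-|b_+|^2|\eta_+'(L)|^2 .$$
An eigenvector with $\operatorname{Re}m\ge0$ must therefore be a multiple of $e_-$. But $\langle\mathcal Me_-,e_+\rangle=-\langle Y_-,\Psi_+\rangle\ne0$, so $e_-$ is not an eigenvector. ∎

## 4. Decay with constants uniform over the feedback

Stability for the feedback $g=-y$ implies decay for every feedback satisfying (2.1).

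**Proposition 4.1.** *Let $I$ be a compact set of stable amplitudes, and let $\gamma>0$. There are $C_0\ge1$ and $T_0>0$ with the following property. Let $a\in I$, and let $U$ solve (3.1) on $[0,T]$. Suppose that its traces satisfy (2.1) for a continuous function $Q\ge0$, and put $\Delta=(\|U\|^2+Q)^{1/2}$. Then*
$$\sup_{[0,T]}\Delta+\|\Delta\|_{L^2(0,T)}+\|U\|_{\mathcal X_T}+\|(g,y)\|_{L^2(0,T)}\le C_0\big(\Delta(0)+\|f\|_{L^1(0,T;X)}\big).\tag{4.1}$$
*If $T=T_0$, then also*
$$\Delta(T_0)\le\tfrac12\Delta(0)+2C_0\|f\|_{L^1(0,T_0;X)} .\tag{4.2}$$

*Proof.* Put $w=g+y$ and $F=\|U(0)\|+\|f\|_{L^1(0,T;X)}$. Extend $w$ and $f$ by zero after time $T$. All constants below are independent of $T$ and of $a\in I$.

*Step 1. A bound uniform in time.* Stability, norm continuity and compactness of $I$ give $\|S_a(t)\|\le Ce^{-ct}$ with $c>0$. By (2.4),
$$\|U(j+1)-S_a(1)U(j)\|\le C\big(\|w\|_{L^2(j,j+1)}+\|f\|_{L^1(j,j+1;X)}\big).$$
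Young's inequality for sequences bounds $(\|U(j)\|)_j$ in $\ell^2$. Using (2.4) on each unit interval, we obtain
$$\sup_{t\ge0}\|U\|+\|U\|_{L^2(0,\infty;H^1)}+\|(g,y)\|_{L^2(0,\infty)}\le C\big(F+\|w\|_{L^2}\big).\tag{4.3}$$

*Step 2. Passivity.* Let $U^0$, with traces $g^0,y^0$, be the solution with the same input $w$, zero initial value and $f=0$. Extend it by zero to $t<0$. By (4.3), we can take the Fourier transform of (2.3) in time.

For almost every $\sigma$, the transform $(\hat\eta,\hat\omega)$ solves (3.2) with $\lambda=i\sigma$ and the five boundary conditions of (3.3). Moreover, $\hat\eta'(L)=\widehat{y^0}(\sigma)$ and $\hat\omega'(L)=\widehat{g^0}(\sigma)$.

Let $\sigma\ne0$. Since $i\sigma$ is not an eigenvalue, the functional $\eta'(L)+\omega'(L)$ is injective on $\mathcal V_{i\sigma}$, so $\dim\mathcal V_{i\sigma}\le1$. By (3.4), the product of $\widehat{g^0}(\sigma)$ with the conjugate of $\widehat{y^0}(\sigma)$ is purely imaginary. Plancherel's theorem gives $\int_0^\infty g^0y^0\,dt=0$, that is,
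$$\|y^0-g^0\|_{L^2(0,\infty)}=\|w\|_{L^2(0,T)} .$$
The difference $U-U^0$ has zero input, so (4.3) bounds its traces by $CF$. Hence $\|y-g\|_{L^2(0,T)}\le\|w\|_{L^2}+CF$, and
$$4\int_0^Tgy\,dt=\|w\|_{L^2}^2-\|y-g\|_{L^2(0,T)}^2\ge-CF\|w\|_{L^2}-CF^2 .$$

*Step 3. Conclusion.* Inserting this in (2.1) gives
$$Q(T)+\gamma\int_0^T(g^2+y^2+Q)\,dt\le Q(0)+CF\|w\|_{L^2}+CF^2 .$$
Since $w^2\le2(g^2+y^2)$, the left side is at most $C(Q(0)+F^2)$. The same holds with $T$ replaced by any earlier time. Together with (4.3), this proves (4.1).

Applied on $[s,T]$, estimate (4.1) gives $\Delta(T)\le C_0(\Delta(s)+\|f\|_{L^1})$. Averaging in $s$ and using (4.1) again,
$$\Delta(T)\le C_0^2T^{-1/2}\big(\Delta(0)+\|f\|_{L^1}\big)+C_0\|f\|_{L^1}.$$
This yields (4.2) with $T_0=4C_0^4$. ∎

## 5. The reduced equation

Problem (1.4) imposes four linear conditions on four unknowns, namely $\mu$ and three constants of integration. Its homogeneous version is (3.5). It is therefore uniquely solvable, with analytic dependence on $a$, near $a=0$ and near every stable amplitude. Multiplying its equation by $\phi$ and by $W_a$ gives
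$$\mu(a)\|\phi\|^2=a\int_0^L\phi W_a\sin x\,dx,\qquad \mu(a)+a\nu(a)=\tfrac12W_a'(0)^2 .\tag{5.1}$$

**Lemma 5.1.** *For every $n$, $\mu(a)=a^2/9+O(a^3)$ as $a\to0$. If $n=1$, then $\mu(a)>0$ for all $a>0$.*

*Proof.* Write $\|\phi\|^2W_a=\phi+aW^1+O(a^2)$. Since $\int_0^L\phi^2\sin x\,dx=0$, (5.1) gives $\mu(a)=O(a^2)$. Hence $\mathcal DW^1=(\phi^2)'$, and the boundary conditions give
$$W^1=(L-x)\sin x+\tfrac16(1-\cos2x)+c\phi$$
for some constant $c$. The odd part of $W^1$ about $L/2$ is $\frac L2\sin x$. Thus $\int_0^L\phi W^1\sin x\,dx=L^2/4$. As $\|\phi\|^2=3L/2$, the expansion follows from (5.1).

If $n=1$ and $a>0$, the last assertion of Lemma 3.2 gives $\mu(a)\ne0$. By Proposition 3.3, $\mu$ is continuous on $(0,\infty)$, so it is positive there. ∎

**Lemma 5.2.** *Let $n=1$. There is $c>0$ such that, for large $a$,*
$$\mu(a)\ge ca^{3/4},\qquad W_a'(0)\ge c\,\mu(a)a^{-1/4}.$$

*Proof.* Let $\mathcal H=-\partial_x^2-1+a\phi$ and $\varrho(x)=\min\{x,2\pi-x\}$. We have $\phi\ge2\varrho^2/\pi^2$, and Hardy's inequality gives $\int f'^2\ge\frac14\int f^2/\varrho^2$ on $H_0^1$. For large $a$, it follows that
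$$\langle\mathcal Hf,f\rangle\ge c\sqrt a\,\|f\|^2+\frac a2\int_0^{2\pi}\phi f^2\,dx,\qquad f\in H_0^1 .\tag{5.2}$$
In particular, $\mathcal H$ satisfies the maximum principle on every subinterval. Let $G$ solve $\mathcal HG=0$ with $G(0)=1$ and $G(2\pi)=0$. Then $G>0$ on $[0,2\pi)$.

Put $q=\mathcal HW_a$, so that $q'=-\mu\phi$. Integration by parts gives
$$\int_0^{2\pi}q(x)G(x)\,dx=W_a'(0),\qquad\int_0^{2\pi}q(x)G(2\pi-x)\,dx=0 .\tag{5.3}$$
By the second identity $q$ vanishes somewhere, so $|q|\le2\pi\mu$. Then (5.2) yields $\langle\mathcal HW_a,W_a\rangle\le C\mu^2a^{-1/2}$, and
$$1=\Big(\int_0^{2\pi}\phi W_a\Big)^2\le2\pi\int_0^{2\pi}\phi W_a^2\le C\mu^2a^{-3/2}.$$
This proves the first bound.

Let $G_1(x)=G(x)-G(2\pi-x)$. Subtracting the identities (5.3),
$$W_a'(0)=\mu\int_0^\pi G_1(x)\Big(\int_x^{2\pi-x}\phi\Big)dx .$$
We have $\mathcal HG_1=0$, $G_1(0)=1$ and $G_1(\pi)=0$, so $G_1\ge0$ on $[0,\pi]$. On $[0,a^{-1/4}]$ we have $G_1''\le\sqrt a\,G_1$, and comparison gives $G_1(x)\ge\sinh(1-a^{1/4}x)/\sinh1$ there. The second bound follows. ∎

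## 6. Proofs of the main results

Set $a_1=\infty$. For $n\ge2$, use Proposition 3.4 and Lemma 5.1 to choose $a_n>0$ such that every $a\in(0,a_n)$ is stable and has $\mu(a)>0$.

*Proof of Theorem 1.2(a).* If $B(0)>0$, equation (1.5) integrates to
$$B=B(0)\exp\int_{A(0)}^A\frac{\nu(a)}{\mu(a)}\,da .$$
Thus $A'$ is a positive continuous function of $A$ on $(0,a_n)$, and $A$ attains every value in $(A(0),a_n)$. If $n=1$, then (5.1) and Lemma 5.2 give, for large $A$,
$$\frac d{dA}\log(AB)=\frac{W_A'(0)^2}{2A\mu(A)}\ge cA^{-3/4}.$$
Hence $A'=\mu(A)B\ge c'A^{-1/4}\exp(4cA^{1/4})$ for some $c'>0$, and $A$ blows up in finite time. ∎

*Proof of Theorem 1.2(b).* Fix a compact interval $I\subset(0,a_n)$ containing $A([0,s_1])$ in its interior. Let $C_0,T_0$ be given by Proposition 4.1, with $\gamma$ from (2.1).

*Step 1. Decomposition.* As long as the solution exists and $a(t)\in I$, set
$$a(t)=-\frac1{\|\phi\|^2}\int_0^L\eta\phi\,dx,\qquad b(t)=\int_0^L\omega\phi\,dx,$$
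$$\tilde U=(\tilde\eta,\tilde\omega)=(\eta+a\phi,\ \omega-bW_a)\in X_\perp,\qquad\Delta=(\|\tilde U\|^2+Q)^{1/2}.$$
Initially, $a(0)=A(0)+O(\varepsilon)$, $b(0)=\varepsilon B(0)$, and $\Delta(0)\le K_1\varepsilon$ for a constant $K_1\ge1$. Let $t^*$ be the supremum of the times $t<T_{\max}$, $t\le s_1/\varepsilon$, such that on $[0,t]$
$$a\in I,\qquad|b|\le(1+\max|B|)\,\varepsilon,\qquad\Delta\le2C_0K_1\varepsilon .\tag{6.1}$$
For small $\varepsilon$ we have $t^*>0$. We work on $[0,t^*)$, with constants independent of $\varepsilon$.

Testing (2.3) with $(\phi,0)$ and $(0,\phi)$ produces no boundary terms, and gives
$$\|\phi\|^2\dot a=-\int_0^L\eta\omega\sin x\,dx,\qquad\dot b=\frac12\int_0^L\omega^2\sin x\,dx .$$
By (5.1) and (6.1),
$$|\dot a-\mu(a)b|\le C\Delta,\qquad|\dot b-\nu(a)b^2|\le C\varepsilon\Delta .\tag{6.2}$$
In particular, $|\dot a|\le C\varepsilon$ and $|\dot b|\le C\varepsilon^2$.

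*Step 2. The transversal part.* Since $\phi'(0)=\phi'(L)=W_a'(L)=0$, the pair $\tilde U$ has the same traces $g,y$ as $U$. By (1.4), it satisfies
$$\tilde\eta_t+\mathcal D\tilde\omega=(\dot a-\mu(a)b)\phi+a(\phi\tilde\omega)_x-(\tilde\eta\omega)_x,$$
$$\tilde\omega_t+\mathcal D\tilde\eta=-\omega\omega_x-\dot bW_a-b\dot a\,\partial_aW_a .$$
Both right sides are orthogonal to $\phi$, because $\tilde U$ takes values in $X_\perp$.

Let $t_k=kT_0<t^*$. From time $t_k$ on, $\tilde U$ therefore solves (3.1) with the fixed amplitude $a(t_k)$ and the source
$$f_1=(a-a(t_k))\Pi(\phi\tilde\omega)_x-\Pi(\tilde\eta\omega)_x,\qquad f_2=-\omega\omega_x-\dot bW_a-b\dot a\,\partial_aW_a .$$
For $t_k\le t\le t_{k+1}$ with $t<t^*$, let $\Xi(t)$ be the $\mathcal X$ norm of $\tilde U$ on $[t_k,t]$. Since $\omega=bW_a+\tilde\omega$, Step 1 and (F2) give
$$\|f\|_{L^1(t_k,t;X)}\le C(\varepsilon^2+\Xi(t)^2).$$
By (4.1) and (6.1), $\Xi\le C\varepsilon+C\Xi^2$. The function $\Xi$ is continuous, and $\Xi(t_k)\le\Delta(t_k)$. For small $\varepsilon$, it follows that $\Xi\le C\varepsilon$, and then $\|f\|_{L^1(t_k,t;X)}\le C\varepsilon^2$.

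By (4.2) and induction, $\Delta(t_k)\le2^{-k}K_1\varepsilon+C\varepsilon^2$. Applying (4.1) once more,
$$\sup_{[t_k,t]}\Delta+\Xi(t)+\|(g,y)\|_{L^2(t_k,t)}\le2^{-k}C_0K_1\varepsilon+C\varepsilon^2 .\tag{6.3}$$
There are $O(1/\varepsilon)$ such intervals. Summing over them gives
$$\int_0^{t^*}\Delta\,dt\le C\varepsilon,\qquad\int_0^{t^*}\big(\|\tilde U_x\|^2+g^2+y^2\big)dt\le C\varepsilon^2 .\tag{6.4}$$

*Step 3. The slow motion.* Regard $(a,b/\varepsilon)$ as a function of $s=\varepsilon t$. By (6.2) and (6.4), it satisfies the integral form of (1.5), with the initial values of $(A,B)$, up to an error $O(\varepsilon)$. The vector field is Lipschitz on the compact set given by (6.1). Gronwall's lemma yields
$$|a(t)-A(\varepsilon t)|+|b(t)/\varepsilon-B(\varepsilon t)|\le C\varepsilon,\qquad0\le t<t^* .\tag{6.5}$$
The energy is bounded on $[0,t^*)$, so $t^*<T_{\max}$ by (F3). For small $\varepsilon$, (6.3) and (6.5) strictly improve all three conditions in (6.1). Hence $t^*=s_1/\varepsilon$, and (1.7) follows from (6.3)–(6.5).

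The delay entered the estimates only through $\gamma$ and the equivalence of $Q$ with $\|z\|^2$. Both depend on it only through $\tau_*,M,d$. ∎

*Proof of Theorem 1.1.* In case (a), choose $a_*>0$ with $3La_*^2/4>R$. In case (b), fix $a_*\in(0,a_n)$ and put $R_n=La_*^2/2$. Choose $a_0\in(0,a_*)$ with $3La_0^2/4<\delta$, and take $V=(0,\phi,0)$ and $A(0)=a_0$.

Then $B(0)>0$, so Theorem 1.2(a) gives $s_1$ with $A(s_1)=a_*$. By (1.7), the solution starting from $(-a_0\phi,\varepsilon\phi,0)$ satisfies (1.6) with $T=s_1/\varepsilon$ when $\varepsilon$ is small. By Lemma 2.2 with $\kappa=0$, these strict inequalities hold for all nearby initial states. ∎

*Proof of Corollary 1.3.* Let $L=2\pi\ell$ with $\frac12\le\ell^3\le2$. The function $\ell^2U(\ell^3t,\ell x)$ solves (1.1) on $(0,2\pi)$ with the additional terms $(\ell^2-1)(\omega_x,\eta_x)$, the same gains, and the delay $\ell^{-3}\tau(\ell^3t)$. This change of variables multiplies the energy by $\ell^3$. All the rescaled delays satisfy (1.2) with the constants $\tau_*/2$, $2M$, $d$.

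Omit the additional terms first. The preceding proof gives $a_0,\varepsilon,T$, independent of $\ell$, for which the energy is below $\delta/2$ initially and above $4R$ at time $T$. By (6.1) and (6.4), the $\mathcal X_T$ norm of this solution is bounded independently of $\ell$. Lemma 2.2 with $\kappa=\ell^2-1$ shows that the final energy stays above $2R$ when the terms are restored and $\ell$ is close to $1$. Undoing the scaling completes the proof. ∎

## 7. Concluding remarks

1. Apart from well-posedness, the feedback enters the proof only through (2.1). Consider any boundary law that satisfies (2.1) with a fixed $\gamma$ and $Q(0)=O(\varepsilon^2)$. Its solutions obey (1.7), with $z$ omitted, for as long as they exist. An example is $g=-k(t,y)y$ with $k$ between two positive constants. Thus nonlinear or time-dependent damping of this kind cannot prevent the growth.

2. The solution and the time $T$ in Theorem 1.1(a) depend on $\delta$ and $R$. The blow-up in Theorem 1.2(a) concerns the reduced equation, and (1.7) is proved only on compact intervals before that blow-up. We have not shown that a single solution of (1.1) is unbounded or blows up, and the large data existence question of [1] is not settled here.

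3. At $L=2\pi$, once $A>\frac12$ and $\varepsilon$ is small, the total depth $1+\eta$ is negative on a set of positive measure. The damped model therefore leaves its physical range of validity from arbitrarily small smooth data.

4. For $n\ge2$, we prove growth only up to a level depending on $n$, since Lemma 3.2 is specific to $L=2\pi$. The lengths in $\mathcal N\setminus2\pi\mathbb N$ have no line of stationary states through the origin, and their nonlinear stability is not decided by our method.
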